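# Exact Offline Policy Optimization with Noisy Rewards: Halving the Exponent for Linear Policies in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees in offline policy learning usually concern a global maximizer of an estimated policy value, whereas scalable solvers return local ones. For linear policies with $d$ free parameters, the general exact method takes time of order $N^d$ on $N$ samples. We show that reward noise alone lowers the cost to $N^{d/2+o(1)}$, with high probability. Here $d\ge2$ and the number of treatments are fixed, and the rewards are independent and bounded, with variance bounded below. The covariates and the mean rewards are arbitrary. With two treatments and an inverse-propensity, doubly robust or fixed-threshold clipped objective, the bound is polylogarithmic in $1/\eta$, where $\eta$ is the smallest propensity. It is polynomial in $1/\eta$ for the unclipped objectives with more treatments, and for the bilevel optimized-clipping objective of Liu et al. (2026). The proof rests on an isolation inequality that holds for every finite class of assignments. We also prove two limits for two treatments, assuming that affine degeneracy of $n$ points in $\mathbb R^d$ cannot be tested in randomized time $n^{d-\Omega(1)}$. The exponent $d/2$ is optimal for $d\ge3$, and optimized clipping requires the full exponent $d$ when $\eta$ is of order $1/N$.

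## 1. Introduction

An offline policy learner estimates the value of each treatment rule from logged data and selects the rule with the largest estimate. The statistical theory of this procedure is well developed (Dudík et al. 2011, Kitagawa and Tetenov 2018, Athey and Wager 2021). The selection step is less well understood. For linear rules it maximizes a discontinuous function, and the usual mixed-integer formulation has at least one binary variable per observation.

The work of Liu et al. (2026) shows this gap clearly. They clip large inverse propensities at a threshold optimized separately for each policy, and they bound the suboptimality of the *global* maximizer of the resulting objective. Their solver is progressive integer programming (PIP), which repeatedly fixes most binary variables at their incumbent values. Its guarantee is *local*.

This raises two questions. Can progressive fixing provably reach the global maximum faster than exhaustive search? And what does a policy-dependent threshold cost computationally?

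Exhaustive search visits the $O(N^d)$ faces of a hyperplane arrangement. We know of no general method with a smaller exponent on worst-case inputs. However, logged data are worst-case only in part. The covariates may be discrete or degenerate and the mean reward may be irregular, but the observed rewards are noisy. We show that this noise is enough to halve the exponent.

### 1.1. Main Results and Contributions

Throughout, the dimension and the number of treatments are fixed. The probabilistic bounds assume independent, bounded rewards with variance bounded below.

(a) **Exact optimization at half the exponent.** We give a randomized algorithm that finds a global maximizer in $N^{d/2+o(1)}$ operations with high probability (Theorem 1). With two treatments and weights fixed in advance, overlap enters only through a power of $\log(1/\eta)$. In the other cases we cover, including the bilevel objective of Liu et al., it enters through a power of $1/\eta$. The same exponent holds for minimizing the classification error of a halfspace under independent label noise.

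(b) **An isolation inequality.** For any finite class of assignments, near-optimal solutions are close to one another (Theorem 2). With unit-size noise, a solution within $t\ge1$ of the optimum typically differs from it on at most $t^2$ individuals, up to a power of the logarithm of the class size.

(c) **A progressive scheme with a global guarantee.** The algorithm fixes randomly chosen individuals at their incumbent treatments and solves the restricted problem approximately. It tests for isolation as it runs. It therefore needs no knowledge of the noise level, and its error probability is at most $1/N$ on every input.

(d) **Conditional lower bounds for two treatments.** For $d\ge3$, an exponent below $d/2$ would give a polynomially faster algorithm for affine degeneracy testing. So would an exponent below $d$ for the bilevel objective when $\eta$ is of order $1/N$ (Theorem 3). Barring such an algorithm, a policy-dependent threshold at this level of overlap essentially squares the cost of a fixed one.

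### 1.2. Related Work

*Policy optimization.* PIP was introduced by Fang et al. (2025) and extended by Liu et al. (2026) and Zheng et al. (2026). We borrow its idea of a sequence of restricted problems around an incumbent. The clipped estimators considered here descend from Wang et al. (2017).

*Optimization over halfspaces.* The $O(N^d)$ bound comes from Edelsbrunner et al. (1986). For worst-case hardness, see Erickson and Seidel (1995) and Munteanu et al. (2026). Faster exact methods exist when the optimum makes few errors (Matoušek 1995), which is not the case under constant noise.

The closest algorithm is that of Matheny and Phillips (2021). They approximate the maximum halfspace discrepancy within $\epsilon N$ in time $\tilde O(N+\epsilon^{-d})$. In time $\tilde O(N^{d/2})$ this leaves an error of order $\sqrt N$, which we remove entirely under noise. We use their device of subsampling along a hierarchy of cuttings. We combine it with random nets and shallow cuttings (Haussler and Welzl 1987, Clarkson and Shor 1989, Matoušek 1992).

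*Isolation and anti-concentration.* The lemmas of Mulmuley et al. (1987) and Beier and Vöcking (2006) separate the best solution from the second best. They need weights with many possible values or with bounded densities. Caponnetto and Rakhlin (2006) show that near-minimizers of empirical risk cluster asymptotically in Donsker classes. Belloni et al. (2024) prove anti-concentration for the difference of two Gaussian maxima.

Our algorithm needs a bound for two-point noise, with the square-root scaling of Erdős (1945) at every distance. Our proof counts pivotal coordinates through their correlation with a linear form, a device familiar from Boolean function analysis (e.g., Kane 2014). It localizes this count with the random partitions of Calinescu et al. (2005).

## 2. Preliminaries

### 2.1. The Logged Data

We observe covariates $X^s\in\mathbb R^p$, a treatment $D_s\in[J]=\{1,\dots,J\}$ and a reward $Y_s$ for each individual $s\in[N]$.

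**Assumption 1.**

- (A) *Arbitrary design:* the $X^s$ are fixed, and the pairs $(D_s,Y_s)$ are independent.
- (B) *Overlap:* the propensities $e(X^s,j)=\mathbb P(D_s=j)$ are known and at least $\eta>0$.
- (C) *Bounded, noisy rewards:* $Y_s\in[0,M]$ and $\operatorname{Var}(Y_s\mid D_s=j)\ge\sigma^2M^2>0$ for all $s,j$.

An i.i.d. sample is covered by conditioning on its covariates. We are also given a fixed reward model $\hat\mu$ with values in $[0,M]$, for instance one fitted on a separate sample. It need not be accurate.

### 2.2. Linear Policies

Given base scores $b_j$, the policy with coefficients $\beta^1,\dots,\beta^J\in\mathbb R^p$ assigns to $x$ the smallest $j$ that maximizes $x^\top\beta^j+b_j$. Put
$$
d=\begin{cases}(J-1)p-1&\text{if all }b_j\text{ are equal},\\ (J-1)p&\text{otherwise,}\end{cases}
$$
and assume $d\ge2$.

We may take $\beta^J=0$. If the base scores are equal, rescale each nonzero $\beta$ to unit $\ell_1$-norm and keep $\beta=0$ as a separate point. Otherwise rescale $(\beta,1)$, with the last coordinate multiplying the base scores. In both cases the parameter $\theta$ ranges over $O(1)$ relatively open simplices of dimension at most $d$, which we call *roots*. The score $\phi_{sj}(\theta)$ of treatment $j$ for individual $s$ is linear in $\theta$.

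Let $h(\theta)\in[J]^N$ be the resulting *assignment*, and let $\mathcal H$ be the set of all such assignments. Counting the faces of an arrangement gives $|\mathcal H|=O(N^d)$.

Running times count operations on a real RAM with random numbers. The constants $C$ and the terms $O(\cdot)$ and $o(1)$ depend only on $p$ and $J$. We may assume that $N$ exceeds a constant, since smaller instances are solved by enumeration.

### 2.3. The Objectives

Fix weights $w_{sj}\in[0,1/\eta]$ in advance and write $W_s=w_{sD_s}$. The *fixed-weight objective* is
$$
F(h)=\sum_{s=1}^N\Gamma_s(h_s),\qquad
\Gamma_s(j)=\hat\mu(X^s,j)+\mathbf 1\{j=D_s\}\,W_s\big(Y_s-\hat\mu(X^s,j)\big).\tag{1}
$$

**Assumption 2.** For each $s$, at most one treatment has $w_{sj}<1$, and such a treatment has propensity at most $1/2$.

The weights $w=1/e$ satisfy Assumption 2. They give the doubly robust (DR) objective, and the inverse-propensity objective when $\hat\mu=0$. Capped weights $\min\{1/e,\tau\}$ with $\tau\ge1$ also satisfy it. When $J=2$, so do the clipped weights $e^{-1}\mathbf 1\{e^{-1}\le\tau\}$ with a fixed $\tau\ge2$.

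The optimized clipped doubly robust (OCDR) objective of Liu et al. (2026) lets the threshold depend on $h$. Write $C_s=1/e(X^s,h_s)$, and choose $\hat\tau(h)\in[0,1/\eta]$ to minimize
$$
\big|\{s:C_s>\tau\}\big|^2+2\sum_{s:\,C_s\le\tau}C_s^2\,\mathbf 1\{h_s=D_s\}.\tag{2}
$$
Ties are resolved by clipping as few individuals as possible. With $F^{\rm DR}$ denoting the DR objective, set
$$
F^{\rm OCDR}(h)=F^{\rm DR}(h)-\sum_{s:\,C_s>\hat\tau(h)}C_s\,\mathbf 1\{h_s=D_s\}\big(Y_s-\hat\mu(X^s,h_s)\big).\tag{3}
$$

## 3. The Cost of Exact Policy Optimization

**Theorem 1.** *Consider either the objective (1) under Assumption 2 or the objective (3). Let $\zeta=\log(2/\eta)$ for the objective (1) with $J=2$, and let $\zeta=1/\eta$ otherwise. There is a randomized algorithm with the following properties.*

*(A) On every data set, it returns a global maximizer over all linear policies with probability at least $1-1/N$.*

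*(B) Under Assumption 1, for every $\delta\in(0,1)$, with probability at least $1-\delta-1/N$ it does so within*
$$
N^{d/2+o(1)}\left(\frac{\zeta}{\sigma\delta}\right)^{C}
$$
*operations. It is given neither $\sigma$ nor $\delta$.*

With two treatments and fixed weights, the exponent is thus $d/2$ even for propensities as small as $\exp(-N^{o(1)})$.

Classification is a special case. Given labels $y_s\in\{1,2\}$, draw each $D_s$ by a fair coin and set
$$
Y_s=\mathbf 1\{D_s=y_s\},\qquad \hat\mu\equiv\tfrac12.\tag{4}
$$
The DR score of $y_s$ then exceeds that of the other treatment by exactly $1$. Hence $F^{\rm DR}$ is the number of correct labels plus a constant. Appending an intercept coordinate gives the following.

**Corollary 1.** *Let $N$ arbitrary points of $\mathbb R^d$, $d\ge2$, have independent binary labels, each taking either value with probability at least $q>0$. With probability at least $1-\delta-1/N$, an affine halfspace with the fewest errors is found in $N^{d/2+o(1)}(q\delta)^{-C}$ operations.*

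In the plane, this is almost linear time.

## 4. Isolation of Near-Optimal Policies

Call $h$ *$t$-optimal* if $F(h)\ge\max F-t$. The next theorem uses no geometry.

**Theorem 2.** *Let $\mathcal H$ be any finite set, and let $\ell=1+\log|\mathcal H|$. Suppose that*
$$
F(h)=f(h)+\sum_{s=1}^Nc_s\xi_sz_s(h),
$$
*where $f(h)\in\mathbb R$, $c_s\ge0$ and $z_s(h)\in\{0,1\}$ are fixed, and the $\xi_s$ are independent uniform signs. Define*
$$
\chi_t(h,h')=\sum_{s:\,z_s(h)\ne z_s(h')}\min\{c_s/t,1\}^2.
$$
*There is an absolute constant $C$ such that, for all $t,x>0$,*
$$
\mathbb P\big(\text{some $t$-optimal }h,h'\text{ have }\chi_t(h,h')\ge x\big)\le\frac{C\ell^{3/2}}{\sqrt x}.
$$

The rate $x^{-1/2}$ cannot be improved. Indeed, two elements that differ in $x$ coordinates with $c_s=1$ can be nearly tied with probability of this order.

To apply the theorem, choose *amplitudes* $a_s>0$ with $a_s\ge\max_j\Gamma_s(j)-\min_j\Gamma_s(j)$. For the objective (1) we take
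$$
a_s=2M\max\{W_s,1\}\quad(J=2),\qquad\qquad a_s=2M/\eta\quad(J\ge3).\tag{5}
$$

**Definition 1 (Isolation number).** Let
$$
\rho_t(h,h')=\sum_{s:\,h_s\ne h'_s}\min\{a_s/t,1\}^2.
$$
The isolation number $\kappa$ is the smallest number, at least $1$, such that $\rho_t(h,h')\le\kappa$ for every $t>0$ and all $t$-optimal $h,h'$.

We always have $\kappa\le N$, and $\rho_{t/c}\le c^2\rho_t$ for $c\ge1$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, and use the amplitudes (5). Let $\nu=\sigma^2$ if $J=2$ and $\nu=\sigma^2\eta^3$ if $J\ge3$. For any fixed $\mathcal H\subseteq[J]^N$, with probability at least $1-\delta$,*
$$
\kappa\le\frac{C\,\ell^3\log^2(2N/\eta)}{\nu\,\delta^2}.
$$

For linear policies, $\ell=O(\log N)$.

## 5. Algorithms for Global Policy Optimization

We first explain the exponent informally, taking equal amplitudes and ignoring logarithms. Suppose the incumbent differs from the optimum on $m$ individuals.

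Fixing $N/m$ random individuals at their incumbent treatments keeps the optimum feasible with constant probability. The feasible parameters then form a polytope, which splits into about $(N/m)^{d/2}$ simplices. Each simplex leaves about $m$ individuals undecided.

By isolation, solving to accuracy slightly below $\sqrt m$ halves the distance to the optimum. This costs about $m^{d/2}$ per simplex. The product is $N^{d/2}$ for every $m$.

### 5.1. Scanning a Neighborhood of the Incumbent

Under weak overlap the amplitudes differ widely, so fixing and subdividing must be interleaved. The next proposition does this.

**Proposition 2.** *Let $\alpha_s>0$, $G_s:[J]\to[0,\alpha_s]^2$ and $G(h)=\sum_sG_s(h_s)$. For a center $h^0\in\mathcal H$ and a radius $K\ge1$, put*
$$
\mathcal B=\Big\{h\in\mathcal H:\sum_{s:\,h_s\ne h^0_s}\min\{\alpha_s,1\}^2\le K\Big\}.
$$
*There is a randomized procedure* SCAN *that uses $K^CN^{d/2+o(1)}$ operations. With probability at least $1-N^{-3}$, it returns a list of pairs $(\theta,v)$ such that:*

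*(A) every pair satisfies $\|v-G(h(\theta))\|_\infty\le1$;*

*(B) for every $h\in\mathcal B$, some pair satisfies $\|v-G(h)\|_\infty\le1$.*

*If all $\alpha_s\ge1$,* SCAN *also has an exact mode, with the same cost and success probability. This mode lists the members of $\mathcal B$, possibly with repetitions. Each is given by a parameter and by its at most $K$ changes from $h^0$.*

### 5.2. The Progressive Algorithm

A *scan at level $t$ with reference $h^1$* is a call to SCAN with center $h^0$, radius $512K$, $\alpha_s=8a_s/t$ and
$$
G_s(j)=8\left(\frac{\Gamma_s(j)-\min_k\Gamma_s(k)}t,\ \ \min\{a_s/t,1\}^2\,\mathbf 1\{j\ne h^1_s\}\right).
$$
After shifting and rescaling, each listed vector gives an estimate $\hat F$ of $F$ with accuracy $t/8$. It also gives an estimate $\hat\rho$ of $\rho_t(\cdot,h^1)$ with accuracy $1/8$.

> **Algorithm 1: Progressive Random Fixing**
>
> **Input:** scores $\Gamma_s$, amplitudes $a_s$, and a slack $\varepsilon\ge0$.
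>
> 1. Set $t_*=\max\{\varepsilon,a_{\min}\}$ and $K=1$, and take any $h^0\in\mathcal H$. Let $t$ be the least number $2^kt_*$, $k\ge0$, that is at least $\sum_sa_s$.
> 2. **While** $t>t_*$:
>    - Scan at level $t$ with reference $h^0$. Let $h^1$ be the assignment of an entry with the largest $\hat F$.
>    - Scan at level $t$ with reference $h^1$. Test whether every entry with $\hat F\ge F(h^1)-5t/8$ has $\hat\rho\le K+1/8$.
>    - If so, set $h^0\leftarrow h^1$ and $t\leftarrow t/2$. Otherwise set $K\leftarrow2K$.
> 3. Run SCAN in exact mode with center $h^0$, $\alpha_s=a_s/a_{\min}$ and radius $8K(t_*/a_{\min})^2$. **Return** its list.

**Proposition 3.** *Let the scores be arbitrary, and suppose that $\Lambda=1+\log(a_{\max}/a_{\min})\le N$. With probability at least $1-1/N$, Algorithm 1 keeps $K\le2\kappa$, returns a list containing every $\varepsilon$-optimal assignment, and uses at most*
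$$
N^{d/2+o(1)}\big(\kappa\Lambda(1+\varepsilon/a_{\min})\big)^C
$$
*operations.*

For the objective (1) we take $\varepsilon=0$. For the objective (3) we list the near-optimal DR assignments and evaluate OCDR on each. Appendix C gives the details.

## 6. Lower Bounds

In this section $J=2$, the base scores are equal, and $p=d+1$. We compare policy optimization with two worst-case problems.

- *Minimum error.* Given $n$ nonzero vectors in $\mathbb R^{d+1}$ with labels in $\{1,2\}$ and an integer $0\le k\le n$, decide whether some linear policy makes at most $k$ errors. Equal vectors have equal labels.
- *Affine degeneracy.* Given $n$ points in $\mathbb R^d$, decide whether $d+1$ of them lie on a hyperplane.

We know of no algorithm for either problem that runs in time $O(n^{d-c})$ with $c>0$.

**Theorem 3.** *Let $\gamma\ge1$. Success probabilities below are over both the data and the algorithm.*

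*(A) Suppose an algorithm maximizes $F^{\rm DR}$ within $O(N^\gamma)$ operations, with probability at least $0.95$, on every design with $e\equiv\hat\mu\equiv1/2$ and Bernoulli rewards with means in $\{1/4,3/4\}$. Then both problems have bounded-error algorithms that use $O((n^2\log n)^\gamma)$ operations.*

*(B) Suppose an algorithm maximizes $F^{\rm OCDR}$ within $O(N^\gamma)$ operations, with probability at least $0.95$, on every design with $\eta\ge1/N$, $\hat\mu\equiv1/2$ and Bernoulli$(1/2)$ rewards. Then both problems have bounded-error algorithms that use $O(n^\gamma)$ operations.*

Part (B) exploits the first term of (2). That term counts individuals without looking at their rewards, so noise does not act on it. Under weak overlap, changing the count by one can switch off a term of order $N$ in the objective. Unless affine degeneracy has a faster algorithm, the power of $1/\eta$ that Theorem 1 pays for OCDR cannot be replaced by a power of $\log(1/\eta)$.

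## 7. Concluding Remarks

Reward noise forces near-optimal policies to agree on most individuals. In fixed dimension, progressive random fixing turns this into an exact algorithm with half the exponent of enumeration.

The result is asymptotic. The $o(1)$ term is $O(\log\log N/\sqrt{\log N})$, the constants are large, and we make no claim about practical performance relative to PIP. For $J\ge3$, we leave open both the optimal exponent and whether fixed-weight objectives require polynomial dependence on $1/\eta$.

# Appendices

## A. Proofs of Statements in Section 4

We use the elementary bound
$$
\min\{1,|\mathcal H|^2e^{-y}\}\le2\sqrt{\ell/y}\qquad(y>0).\tag{6}
$$
It is trivial for $y\le4\ell$. For $y>4\ell$, the left side is at most $e^{-y/2}\le y^{-1/2}$.

### A.1. Proof of Theorem 2

Divide $F$ by $t$, so that $t=1$, and write $\chi=\chi_1$. This is a pseudometric. Let $\bar c_s=\min\{c_s,1\}$, and call $\sum_{s\in I}\bar c_s^2$ the *size* of a set $I\subseteq[N]$. All ties between maximizers are broken by one fixed order on $\mathcal H$.

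The first lemma is the construction of Calinescu et al. (2005). We include its short proof.

**Lemma 1.** *For every $\bar x>0$ there is a random map $\pi:\mathcal H\to\mathcal H$ with $\chi(h,\pi(h))\le\bar x$ for all $h$. On any given closed ball of radius $x=\bar x/(8\ell)$, the map is constant with probability at least $1/2$.*

*Proof.* Take a uniformly random ordering of $\mathcal H$ and an independent $U$ uniform on $[\bar x/2,\bar x]$. Let $\pi(h)$ be the first point within distance $U$ of $h$.

Consider the ball around $h$, and let $g$ be the first point within distance $U+x$ of $h$. If $\chi(g,h)\le U-x$, then $\pi\equiv g$ on the ball. Otherwise $|U-\chi(g,h)|\le x$.

The $k$-th nearest point to $h$ satisfies this last inequality with probability at most $4x/\bar x$. To equal $g$, it must also precede the $k-1$ nearer points, which happens independently with probability $1/k$. Summing over $k$ gives at most $4x\ell/\bar x=1/2$. ∎

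**Lemma 2.** *Partition $\mathcal H$ into two fixed nonempty classes $\mathcal H_1,\mathcal H_2$, and let $h^i$ maximize $F$ on $\mathcal H_i$. Then*
$$
\mathbb P\big(|F(h^1)-F(h^2)|\le1,\ \chi(h^1,h^2)\ge x\big)\le C\ell/\sqrt x .
$$

*Proof.* Fix a map $\pi$ with $\chi(h,\pi(h))\le\bar x$ for all $h$, and put
$$
I(h)=\{s:z_s(h)\ne z_s(\pi(h))\}.
$$
For $y\in[-2,2]$, let $g_y$ maximize $F+y\mathbf 1_{\mathcal H_1}$. Call $s$ *pivotal* if flipping $\xi_s$ changes $g_y$. Define
$$
Z_y=\sum_{s\in I(g_y)}\bar c_s\,\mathbf 1\{s\text{ is pivotal}\}.
$$

**Step 1: $Z_y$ is small on average.** Let $V_s=z_s(g_y)-z_s(\pi(g_y))$. Fix all signs other than $\xi_s$, and let $g^\pm$ and $V_s^\pm$ be the values of $g_y$ and $V_s$ at $\xi_s=\pm1$.

If $g^+=g^-$, then $V_s^+=V_s^-$. If $g^+\ne g^-$, raising $\xi_s$ must strictly improve $g^+$ relative to $g^-$. Hence $z_s(g^+)=1$ and $z_s(g^-)=0$, which gives
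$$
V_s^+-V_s^-=\mathbf 1\{s\in I(g^+)\}+\mathbf 1\{s\in I(g^-)\}.
$$
It follows that $\mathbb E[\xi_sV_s]=\mathbb P(s\text{ is pivotal and }s\in I(g_y))$. Therefore
$$
\mathbb EZ_y=\mathbb E\sum_s\bar c_s\xi_sV_s
\le\mathbb E\max_h\sum_s\bar c_s\xi_s\big(z_s(h)-z_s(\pi(h))\big)\le\sqrt{2\bar x\ell}.\tag{7}
$$
The last step holds because each sum is sub-Gaussian with variance proxy at most $\bar x$.

**Step 2: A distant near-tie makes $Z_y$ large.** For an ordered pair $(h,h')$, let
$$
I(h,h')=\{s\in I(h):z_s(h)\ne z_s(h')\}.
$$
Call $s\in I(h,h')$ *favorable* if $\xi_s(z_s(h)-z_s(h'))=1$. Let $\mathcal E$ be the event that every $I(h,h')$ of size at least $x/2$ has a favorable part of size at least $x/8$. Since $\bar c_s^4\le\bar c_s^2$, Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le|\mathcal H|^2e^{-x/16}$.

Suppose that $\mathcal E$ holds, together with
$$
|F(h^1)-F(h^2)|\le1,\qquad\chi(h^1,h^2)\ge x,\qquad\pi(h^1)=\pi(h^2).\tag{8}
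$$
Each coordinate on which $z(h^1)$ and $z(h^2)$ differ lies in exactly one of $I(h^1,h^2)$ and $I(h^2,h^1)$. So one of these sets has size at least $x/2$. Suppose it is the first; the other case is symmetric.

Put $y_0=F(h^2)-F(h^1)\in[-1,1]$, and take a favorable $s\in I(h^1,h^2)$. For $y\in(y_0,y_0+\bar c_s)$ we have $g_y=h^1$, and its lead over $h^2$ is less than $\bar c_s$. Flipping $\xi_s$ reduces the lead by $2c_s$, so $s$ is pivotal. Summing over favorable $s$ gives
$$
\int_{-2}^2Z_y\,dy\ge x/8.
$$
By (7) and Markov's inequality, the event (8) has probability at most
$$
\frac{32\sqrt{2\bar x\ell}}x+\min\{1,|\mathcal H|^2e^{-x/16}\}.
$$

**Step 3: Averaging over $\pi$.** Draw $\pi$ from Lemma 1 with $\bar x=16\ell x$, independently of $\xi$. Two points at distance at most $2x$ have the same image with probability at least $1/2$. Using (6), we obtain
$$
\mathbb P\big(|F(h^1)-F(h^2)|\le1,\ x\le\chi(h^1,h^2)\le2x\big)\le C\ell/\sqrt x.
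$$
Apply this at $x,2x,4x,\dots$ and sum. ∎

We now finish the proof of Theorem 2. Independently of $\xi$, draw $\pi$ from Lemma 1 with $\bar x=x/5$. Send each fiber of $\pi$ to $\mathcal H_1$ or $\mathcal H_2$ by an independent fair coin.

Fix $\xi$ in the event of the theorem, and let $h^*$ be the maximizer of $F$. Some $1$-optimal $h'$ has $\chi(h^*,h')\ge x/2$. Fibers have diameter at most $2x/5$, so $h^*$ and $h'$ lie in different fibers.

With probability at least $1/4$, the ball of radius $x/(40\ell)$ around $h^*$ lies in one class and $h'$ lies in the other. The two class maximizers are then $h^*$ and a $1$-optimal point outside this ball. By Fubini's theorem and Lemma 2, the event of the theorem has probability at most $4C\ell\sqrt{40\ell/x}$. ∎

### A.2. Proof of Proposition 1

Given $D_s$, draw two independent copies $Y_s',Y_s''$ of the reward and an independent uniform sign $\xi_s$. Without changing the law of the data, we may write
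$$
Y_s=\tfrac12(Y_s'+Y_s'')+\tfrac12\xi_s|Y_s'-Y_s''|.
$$
Conditionally on $(D,Y',Y'')$, the objective has the form required by Theorem 2, with
$$
z_s(h)=\mathbf 1\{h_s=D_s\},\qquad c_s=2MW_s\vartheta_s,\qquad\vartheta_s=\frac{|Y_s'-Y_s''|}{4M}\in[0,1].
$$
Assumption 1(C) gives $\mathbb E[\vartheta_s^2\mid D_s]\ge\sigma^2/8$.

Fix $t$. Suppose that a nonrandom function $\tilde\rho$ on pairs satisfies $\mathbb E\chi_t\ge\nu\tilde\rho/16$. For each pair, $\chi_t$ is a sum of independent variables in $[0,1]$. By Chernoff's bound, a pair with $\tilde\rho\ge x$ has $\chi_t<\nu x/32$ with probability at most $e^{-\nu x/128}$. A union bound, (6) and Theorem 2 then give
$$
\mathbb P(\text{some $t$-optimal pair has }\tilde\rho\ge x)\le C\ell^{3/2}/\sqrt{\nu x}.\tag{9}
$$
The same argument works conditionally on $D$.

We now deduce (9) for $\rho_t$. We use the inequality $\min\{\lambda y,1\}\ge\lambda\min\{y,1\}$ for $\lambda\in[0,1]$ and $y\ge0$.

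- *Case $J\ge3$.* If $h_s\ne h'_s$, one of these two treatments has weight at least $1$. It is observed with probability at least $\eta$, and then $c_s\ge\eta\vartheta_sa_s$. Hence $\mathbb E\chi_t\ge\eta^3\sigma^2\rho_t/8$.
- *Case $J=2$.* Here $h_s\ne h'_s$ if and only if $z_s(h)\ne z_s(h')$. We have $\rho_t\le\rho_t'+\rho_t''$, where $\rho_t'$ uses the amplitudes $2MW_s$ and $\rho_t''$ uses the amplitudes $2M$. First, $\mathbb E[\chi_t\mid D]\ge\sigma^2\rho'_t/8$. Second, Assumption 2 gives $\mathbb P(W_s\ge1)\ge1/2$, so $\mathbb E\chi_t\ge\sigma^2\rho''_t/16$. Apply (9) to each of the two terms at level $x/2$.

It remains to treat all $t$ at once. Every amplitude lies in $[2M,2M/\eta]$. Let $t_k=2^{k+1}M$ for $0\le k\le\lceil\log_2(N/\eta)\rceil$. For $t$ above the last grid point, $\rho_t\le1$.

For any other $t$, let $t_k$ be the least grid point with $t_k\ge t$. Every $t$-optimal point is $t_k$-optimal, and $\rho_t\le4\rho_{t_k}$. This includes $t\le t_0$, where both metrics equal the Hamming distance. Thus, for $x\ge1$,
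$$
\mathbb P(\kappa>4x)\le C\ell^{3/2}\log(2N/\eta)/\sqrt{\nu x}.
$$
Choose $x$ so that the right side equals $\delta$. ∎

## B. Proofs of Statements in Section 5

A *cell* is a relatively open simplex contained in a root. An individual is *settled* on a cell if its treatment is constant there, and *free* otherwise. This can be decided in $O(1)$ operations.

### B.1. Two Geometric Lemmas

**Lemma 3.** *For every cell $\Delta$ there are $\theta_0,\dots,\theta_d\in\Delta$ such that each free individual $s$ has $h_s(\theta_i)\ne h_s(\theta_0)$ for some $i$.*

*Proof.* For each free individual, pick two points of $\Delta$ at which its treatments differ. These finitely many points lie in a slightly shrunken closed simplex inside $\Delta$. Take the vertices of that simplex, with repetitions if its dimension is below $d$.

Each set $\{\theta\in\Delta:h_s(\theta)=j\}$ is convex. So an individual with the same treatment at all the vertices has that treatment throughout the shrunken simplex, and is not free. ∎

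We use the following standard consequence of the upper bound theorem (McMullen 1970). *For fixed $k$, a $k$-dimensional polytope with at most $n$ facets has $O(n^{\lfloor k/2\rfloor})$ maximal chains of faces.* To obtain it, pass to the polar and pull its vertices. This gives a simplicial polytope with at most $n$ vertices and at least as many maximal chains. That polytope has $O(n^{\lfloor k/2\rfloor})$ facets, each contributing $k!$ chains.

The next lemma says that fixing $u^2$ individuals costs no more than branching on $u$ of them. It needs no general position.

**Lemma 4.** *Let $\Delta$ be a cell, and let $S,T\subseteq[N]$ satisfy $|S|\le u^2$ and $|T|\le u$, where $u\ge2$. In $u^{O(1)}$ operations, the set*
$$
\{\theta\in\Delta:h_s(\theta)=h^0_s\text{ for all }s\in S\}
$$
*can be partitioned into $O(u^d)$ cells, on each of which all of $S\cup T$ is settled.*

*Proof.* Let $Q$ be the part of the closure of $\Delta$ on which $\phi_{s,h_s^0}\ge\phi_{sj}$ for all $s\in S$ and $j\in[J]$. We may assume that $Q$ is nonempty. It is a polytope of dimension $k\le d$, defined by $O(u^2)$ inequalities.

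Cut $Q$ into a polytopal complex by the family $\mathcal A$ of the $O(u)$ hyperplanes $\{\phi_{si}=\phi_{sj}\}$ with $s\in T$. Take the barycentric subdivision. Every affine function used above has constant sign on each of its relatively open simplices. The required set is therefore a union of such simplices, and $S\cup T$ is settled on each of those. Since $d$ is fixed, the construction takes $u^{O(1)}$ operations.

It remains to show that the complex has $O(u^d)$ maximal chains $E_k\supset\dots\supset E_0$. Put $P_i=Q\cap\operatorname{aff}E_i$, a polytope of dimension $i$. The sequence $(P_i)$ determines the chain up to $2^k$ choices. Indeed, $E_0=P_0$, and at most two $i$-faces in $\operatorname{aff}P_i$ contain $E_{i-1}$.

Each step of the sequence is of one of two kinds:

- a *facet step*, in which $P_{i-1}$ is a facet of $P_i$;
- a *cut step*, in which $P_{i-1}=P_i\cap H$ for some $H\in\mathcal A$ that has points of $P_i$ strictly on both sides.

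Fix the pattern of steps and the hyperplanes used in its $j$ cut steps. There are $O(u^j)$ such choices.

Suppose a facet step is followed by a cut step, say $P\supset P'\supset P'\cap H$. Replace this by $P\supset P\cap H\supset P'\cap H$, which is a cut step followed by a facet step. The replacement is injective. Indeed, $H$ meets the relative interior of $P'$, so $P'$ is the smallest face of $P$ containing $P'\cap H$.

Repeating this replacement moves all cut steps to the front. The remaining steps form a maximal chain of $Q\cap H_1\cap\dots\cap H_j$, which has dimension $k-j$ and $O(u^2)$ facets. There are $O(u^{k-j})$ such chains. Summing over $j$ gives $O(u^k)$. ∎

### B.2. Proof of Proposition 2

**Step 1: The construction.** For a large constant $C_0$, set
$$
L=\lceil C_0\log N\rceil,\quad r=\lceil e^{\sqrt{\log N}}\rceil,\quad R=KLr^2,\quad m_i=Nr^{-2i},\quad\omega_i=\sqrt{Rm_i}.
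$$
Let $n$ be the least $i\ge0$ with $m_i\le2R$. Then $m_n\ge1$, and so $n\le\sqrt{\log N}$.

One *run* builds a tree of depth $n$ below each root. A node consists of a cell $\Delta$, a vector $v_0\in\mathbb R^2$, and disjoint lists $A,B$ of individuals. Each $s\in B$ carries a multiplier $\lambda_s$ and has *mass* $\lambda_s\alpha_s$. On $\Delta$, the node represents the function
$$
v_0+\sum_{s\in A}G_s(h_s(\theta))+\sum_{s\in B}\lambda_sG_s(h_s(\theta)).\tag{10}
$$
At a root, $v_0=0$, $A=[N]$ and $B=\emptyset$. At depth $i$ we require
$$
|A|\le m_i,\qquad\operatorname{mass}(B)\le\omega_i.\tag{11}
$$
A node at depth $i<n$ is expanded as follows.

1. *Transfer.* Move each $s\in A$ with $\alpha_s^2<R/m_i$ to $B$, with $\lambda_s=1$. Now $\operatorname{mass}(B)\le2\omega_i$.
2. *Thin.* Let $\gamma_i=1/(L^2\omega_i)$. Treat each member of $B$ with mass $y<\gamma_i$ independently. With probability $y/\gamma_i$, raise its multiplier so that its mass becomes $\gamma_i$. Otherwise delete it.
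3. *Sample.* Put each member of $A$ into $S$ independently with probability $q=Lr^2/m_i\le1/2$. Form $T$ by $3Lr$ independent draws from $B$, with probabilities proportional to mass. If $B$ is empty, let $T$ be empty.
4. *Subdivide.* Apply Lemma 4 with $u=3Lr$. Each resulting cell becomes a child. The child keeps the free members of $A$ and $B$, and adds the terms of the settled members to $v_0$.

At each node of depth $n$, enumerate the faces of the arrangement cut in its cell by the hyperplanes $\{\phi_{si}=\phi_{sj}\}$, $s\in A\cup B$. Output one point from each face, together with the value of (10) there.

SCAN merges the outputs of $4^nL$ independent runs. It aborts if (11) fails, if $|S|>2Lr^2$, or if the mass of $B$ exceeds $3\omega_i$ after thinning.

**Step 2: Running time.** Each node has $O((Lr)^d)$ children. So a run has at most $N^{o(1)}(N/m_i)^{d/2}$ nodes at depth $i$.

After thinning, $|B|\le3\omega_i/\gamma_i=3L^2Rm_i$. Hence the lists at depth $i$, including the inherited ones, have length at most $Km_iN^{o(1)}$. An expansion therefore costs $Km_iN^{o(1)}$ operations. Since $d\ge2$ and $m_i\ge1$,
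$$
(N/m_i)^{d/2}\,m_i\le N^{d/2}.
$$
At depth $n$ the lists have length at most $K^2N^{o(1)}$, so each leaf costs $K^CN^{o(1)}$. There are $N^{o(1)}$ runs, and the claimed bound follows.

**Step 3: Each expansion is reliable.** Call an expansion *good* if the following three statements hold.

(i) *Thinning changes the mass of $B$ by at most $1/n$. For every $h\in\mathcal H$, it also changes each coordinate of $\sum_{s\in B}\lambda_sG_s(h_s)$ by at most $1/n$.*

Each change is a sum of independent centered variables bounded by $\gamma_i\le L^{-2}$. Their total variance is at most $2\gamma_i\omega_i=2L^{-2}$. By Bernstein's inequality, each bound fails with probability at most $2e^{-L^2/(5n^2)}\le2e^{-L/5}$.

(ii) *We have $|S|\le2Lr^2$, and any two assignments in $\mathcal H$ that agree on $S$ differ on at most $m_i/(dr^2)$ members of $A$.*

This fails with probability at most $e^{-L/3}+|\mathcal H|^2e^{-L/d}$.

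(iii) *Any two assignments in $\mathcal H$ that agree on $T$ differ on at most a fraction $1/(3dr)$ of the mass of $B$.*

This fails with probability at most $|\mathcal H|^2e^{-L/d}$.

In a good expansion, the mass after thinning is at most $3\omega_i$. All points of a child agree on $S\cup T$. By Lemma 3, the child therefore has
$$
|A|\le m_i/r^2=m_{i+1},\qquad\operatorname{mass}(B)\le\omega_i/r=\omega_{i+1}.
$$
So (11) is preserved, and the procedure does not abort.

There are at most $N^{d/2+o(1)}$ expansions in all, and $|\mathcal H|=O(N^d)$. For large $C_0$, all expansions are good with probability at least $1-N^{-3}/2$. In that case (10) is within $1$ of $G(h(\theta))$ throughout every leaf. This proves (A).

**Step 4: Every member of $\mathcal B$ is reached.** Fix $h\in\mathcal B$ and a parameter $\theta_h$ that induces it. Suppose that $\theta_h$ lies in a node at depth $i<n$.

After the transfer, every $s\in A$ has $\min\{\alpha_s,1\}^2\ge R/m_i$. So $h$ differs from $h^0$ on at most $Km_i/R=1/q$ members of $A$. The sample $S$ avoids all of them with probability at least $(1-q)^{1/q}\ge1/4$. In that case $\theta_h$ lies in a child, unless the procedure aborts.

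Thus, with probability at least $4^{-n}$, a run either contains an expansion that is not good or places $\theta_h$ in a leaf. The probability that all expansions are good and every run misses $\theta_h$ is at most $e^{-L}$. For large $C_0$, the union bound over $\mathcal B$ is at most $N^{-3}/2$.

If $\theta_h$ lies in a leaf, the output for its face carries the value of (10) at $\theta_h$. This proves (B).

**Step 5: Exact mode.** If all $\alpha_s\ge1$, nothing is ever transferred to $B$. The point output for the face of $\theta_h$ then induces $h$ itself.

Let each node also record its settled individuals whose treatment differs from $h^0$. Discard any node or output with more than $K$ such changes. This loses no member of $\mathcal B$ and keeps the cost within the same bound. ∎

### B.3. Proof of Proposition 3

Suppose first that all calls to SCAN succeed. We maintain the invariant
$$
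\rho_t(h,h^0)\le8K\quad\text{for every $t$-optimal }h.\tag{12}
$$
It holds initially, because then $\rho_t\le1$. Doubling $K$ preserves it. Since $\rho_{t/8}\le64\rho_t$, it implies that both scans cover all $t$-optimal assignments.

Write $F^*=\max F$. By Proposition 2, the first scan gives $F(h^1)\ge F^*-t/4$.

*A passed test preserves (12).* Let $h$ be $t/2$-optimal. By part (B) of Proposition 2, the second scan has an entry with
$$
\hat F\ge F^*-5t/8\ge F(h^1)-5t/8,\qquad\hat\rho\ge\rho_t(h,h^1)-1/8.
$$
If the test passes, then $\rho_t(h,h^1)\le K+1/4\le2K$. Hence $\rho_{t/2}(h,h^1)\le8K$.

*The test passes if $K\ge\kappa$.* By part (A), an entry with $\hat F\ge F(h^1)-5t/8$ has true value at least $F^*-t$. Both it and $h^1$ are $t$-optimal, so its estimate satisfies $\hat\rho\le\kappa+1/8$.

Consequently $K\le2\kappa$ throughout, and there are $O(\Lambda+\log N)$ iterations. When the loop ends, (12) shows that every $\varepsilon$-optimal assignment differs from $h^0$ on at most $8K(t_*/a_{\min})^2$ individuals. The final call therefore lists it.

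Proposition 2 gives the running time. While the calls succeed, at most $O(N)$ of them are made. So the probability that any call fails is $O(N^{-2})\le1/N$. ∎

## C. Proof of Theorem 1

Use the amplitudes (5). Then $a_{\min}\ge2M$ and $\Lambda\le1+\log(1/\eta)$. If $\Lambda>N$, enumerate the arrangement. This costs $N^{O(1)}\le\Lambda^{O(1)}$ operations, which is within the bound. So assume $\Lambda\le N$.

**The objective (1).** Run Algorithm 1 with $\varepsilon=0$. Evaluate each listed assignment from its changes and return the best one.

**The objective (3).** Suppose that $\hat\tau(h)$ clips $m$ individuals. Compare (2) with its value at $\tau=1/\eta$, where nobody is clipped. This gives $m^2\le2m/\eta^2$. Hence $m\le2/\eta^2$, and
$$
|F^{\rm OCDR}(h)-F^{\rm DR}(h)|\le2M/\eta^3\quad\text{for all }h.
$$
Every OCDR maximizer is therefore $\varepsilon$-optimal for $F^{\rm DR}$, with $\varepsilon=4M/\eta^3$. Run Algorithm 1 on $F^{\rm DR}$ with this slack.

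To evaluate (2) and (3), we need only $F^{\rm DR}(h)$ and the $\lfloor2/\eta^2\rfloor+1$ individuals with the largest $C_s$. Sort the $C_s$ once for $h^0$. Each listed assignment has $O(\kappa/\eta^6)$ changes from $h^0$, so it can be evaluated in $(\kappa/\eta)^{O(1)}$ operations. Return the best one.

In both cases, Proposition 3 proves (A). Substituting the bound of Proposition 1, with $\ell=O(\log N)$, proves (B). ∎

## D. Proof of Theorem 3

A policy assigns treatment 1 to $x$ exactly when $\beta^\top x\ge0$, where $\beta=\beta^1-\beta^2$.

**Reducing affine degeneracy to minimum error.** Given $u_1,\dots,u_n\in\mathbb R^d$ with $n>d$, put $v_i=(u_i,1)$. For each $j\in[d]$, form the following instance. Give label 1 to all the vectors $\pm v_i$, and give label 2 to $n+1$ copies of the $j$-th unit vector. The number of errors is
$$
n-\big|\{i:\beta^\top v_i=0\}\big|+(n+1)\mathbf 1\{\beta_j\ge0\}.
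$$
This is at most $n-d-1$ for some $j$ and $\beta$ exactly when the points are degenerate.

It therefore suffices to solve minimum error. Let an instance $(v_i,y_i)_{i\le n}$ and a bound $k$ be given, and write $m(h)$ for the number of errors of $h$. In each part we simulate a data set and run the assumed algorithm for its stated time. We answer "yes" only if it returns a policy with $m(h)\le k$. Errors are one-sided, so any constant success probability can be amplified by repetition.

**Part (A).** Make $r=\lceil Cn\log n\rceil$ copies of each vector. Flip the label of each copy independently with probability $1/4$, and generate data by (4). This is a design of the required form, with $N=nr$.

Up to a term that does not depend on $h$, $F^{\rm DR}(h)$ is the number of noisy labels that $h$ matches. This count has mean $3nr/4-r\,m(h)/2$. By Hoeffding's inequality, it deviates from its mean by $r/4$ or more with probability at most $2e^{-r/(8n)}$.

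There are $O(n^d)$ assignments. For large $C$, with probability at least $0.9$, all deviations are below $r/4$. Every maximizer of $F^{\rm DR}$ then minimizes $m$. The reduction succeeds with probability at least $0.85$.

**Part (B).** Put $w=10n$, $\eta=1/w$ and $n_0=\lfloor\sqrt2\,w\rfloor-k$. Then $1.3w\le n_0\le1.42w$. The design has two kinds of individuals:

- For each $i$, one *ordinary* individual has covariate $v_i$, with $e(v_i,y_i)=1-\eta$.
- Another $n_0$ *special* individuals have covariate $0$, with $e(0,1)=\eta$. Every policy assigns them treatment 1.

All rewards are independent Bernoulli$(1/2)$ variables. We have $w\le N\le16n$, so $\eta\ge1/N$.

Let $\mathcal E$ be the event that every ordinary individual has $D_i=y_i$, exactly one special individual has $D_s=1$, and that individual's reward is $0$. Then
$$
\mathbb P(\mathcal E)\ge0.9\cdot\frac{n_0}w\Big(1-\frac1w\Big)^{n_0-1}\cdot\frac12\ge0.9\cdot\frac14\cdot\frac12>0.1 .
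$$

On $\mathcal E$, put $V=2(n-m(h))(1-\eta)^{-2}\le3n$. A threshold can clip nobody, exactly the individuals with $C_s=w$, or everybody. The corresponding values of (2) are
$$
2w^2+V,\qquad(n_0+m(h))^2+V,\qquad(n_0+n)^2.
$$
If $m(h)=n$, the last two options coincide. Otherwise the third is worse than the second, because $2n_0>V$.

The observed special individual is therefore clipped exactly when $n_0+m(h)<\sqrt2\,w$. Since $\sqrt2\,w$ is irrational, this is equivalent to $m(h)\le k$. Hence
$$
F^{\rm OCDR}(h)=\frac N2+\sum_{i:\,h_i=y_i}\frac{Y_i-1/2}{1-\eta}-5n\,\mathbf 1\{m(h)>k\}.
$$
The sum, which runs over ordinary individuals, has absolute value at most $n$. So if some policy has $m(h)\le k$, every OCDR maximizer does too. The reduction succeeds with probability at least $0.1-0.05=0.05$. ∎
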